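# Optimal Poisoning Certificates from a Single-Record Guarantee via Asymmetric Group Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Differential privacy yields certificates against poisoning and backdoor attacks, and these improve when insertions and deletions of training records are counted separately. Counting them separately has required a group analysis tailored to the mechanism, whereas most privacy analyses cover one record. We determine what the guarantee for inserting one record implies for $a$ insertions and $b$ deletions. The two edits act on probabilities through maps that do not commute, and the optimal bound is a minimum over all orders of the edits. Nevertheless, the certified pairs $(a,b)$ are always exactly the lattice points of a convex set, and every finite downward-closed region of this kind occurs. In particular, the worst attack with $R$ edits only inserts or only deletes. The resulting radius exceeds that of the standard group privacy theorem by a factor whose largest value is $\Theta(\sqrt{\log(1/\alpha)})$, where $1-\alpha$ is the top-class probability. Unlike in the symmetric case, a worst-case pair of distributions need not exist. It does exist for guarantees obtained by Poisson subsampling, and for DP-SGD it matches the tailored analysis in the central limit regime.

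## 1 Introduction

Randomized smoothing certifies a prediction by bounding how far an adversary can move the output distribution of a randomized mechanism [3]. Saxena et al. [13] obtain such bounds for entire training–inference pipelines from privacy accounting. A central step in their framework splits the relation "at most $R$ changes" into asymmetric relations with a fixed number of insertions and a fixed number of deletions. Each split needs its own dominating pair, and there are $R+1$ splits to check.

For the subsampled Gaussian mechanism these pairs are known [15]. For a new sampler or training algorithm, one usually has only a guarantee for a single record. The general tool for passing to groups is the theorem of Dong et al. [4], which is tight for symmetric guarantees. Applying it means first symmetrizing the guarantee, and this erases the distinction on which the decomposition rests. We therefore ask:

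> *Given the guarantee for inserting one record, exactly which combinations of insertions and deletions can be certified?*

A poisoned dataset can be reached from the clean one by making the edits in any order. Each order gives a valid bound, and for an asymmetric guarantee these bounds differ. The defender may use the best of them.

**Contributions** We prove the optimal group privacy theorem for asymmetric $f$-DP (Theorem 4.1). Our main result characterizes the certified regions as the downward-closed convex lattice sets (Theorem 4.2), which reduces the $R+1$ splits to two. We give a condition under which one pair of distributions attains the whole optimal curve, and an example in which none does (Theorem 4.4). The optimal multi-class certificate is in all cases the value of a convex program (Proposition 4.5). We then apply these results to subsampled mechanisms and backdoor attacks (Section 5), and determine the cost of symmetrization up to constants (Theorem 6.1).

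## 2 Related Work

**Certification Against Poisoning and Backdoor Attacks** Certificates are known for bagging [8], for DP-SGD and partition aggregation with inference-time noise [13], and for subsampling combined with feature and label noise [12]. Each analyzes multi-record attacks on a particular mechanism. We assume only a single-record guarantee.

**Group Privacy** The closest result is Theorem 2.14 of Dong et al. [4], which is the symmetric case of our Theorem 4.1. Ganesh [6] and Schuchardt et al. [15] give tight group guarantees for specific subsampled mechanisms, and the latter distinguish insertions from deletions. Keeping the two directions apart is also standard in single-record accounting [10, 14, 18]. To our knowledge, the optimal way to combine them for groups has not been studied.

**Orders, Paths and Extensions** Several of our techniques have precedents.

- Minimizing a composition of functions over their order is studied algorithmically by Kawase et al. [9].
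- Our extremal binary mechanism is a McShane-type extension [11], an idea used for heterogeneous pure DP by Torkamani et al. [16].
- Swapping the tails of crossing lattice paths is the device of Gessel and Viennot [7]. Corollary 4.3 also parallels the moving-knife procedure in fair division [5].
- Tradeoff functions that lie on a continuous composition semigroup appear in Awan and Dong [1].
- The single-record Gaussian case of Theorem 5.2 is due to Bu et al. [2].

## 3 Background and Preliminaries

**Threat Model** Datasets are finite multisets of records. We write $X\approx_{a,b}X'$ if $|X'\setminus X|=a$ and $|X\setminus X'|=b$. This is the relation $\approx_{r_+,r_-}$ of [13]. Throughout, $\mathbb N$ contains $0$, and powers of maps denote iteration.

**Power Functions** A test is a measurable function $\phi$ with values in $[0,1]$. We use the complement of the tradeoff function,
$$\Gamma(P,Q)(\alpha)=\sup\{\mathbb E_Q\phi:\ \mathbb E_P\phi\le\alpha\}.$$
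A *power function* is a continuous, concave, nondecreasing map $g:[0,1]\to[0,1]$ with $g\ge\mathrm{id}$. This class is closed under composition and finite minima.

**Asymmetric Guarantees** Fix a tradeoff function $f$ and put $U=1-f$. We call $\mathcal M$ *$f$-DP for insertion* if $\Gamma(\mathcal M(X),\mathcal M(X+z))\le U$ for all $X$ and $z$. Define the power function $V=1-f^{-1}$, or equivalently
$$q\le V(p)\iff 1-p\le U(1-q).\tag{1}$$
Passing to complementary tests shows that $\Gamma(P,Q)\le U$ if and only if $\Gamma(Q,P)\le V$. Thus an insertion can raise a probability $p$ to at most $U(p)$, and a deletion can raise it to at most $V(p)$. The guarantee is *symmetric* if $U=V$. Both maps can be computed from the privacy profile [13, Theorem 4.3].

**Dominating Pairs** Let $[g]$ be the distribution on $[0,1]$ with distribution function $g$. For power functions $F$ and $g$,
$$\Gamma([\mathrm{id}],[g])=g,\qquad \Gamma([F],[g\circ F])\le g.\tag{2}$$
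The equality is the Neyman–Pearson lemma. The inequality follows by post-processing with the quantile function of $F$.

We use two standard results [4, 18]. By *Blackwell's theorem*, $\Gamma(P',Q')\le\Gamma(P,Q)$ if and only if some Markov kernel maps $P$ to $P'$ and $Q$ to $Q'$. By the *composition theorem*, a product of dominating pairs dominates the adaptive composition of the corresponding mechanisms.

**Certificates** Suppose $\Gamma(\mathcal M(X),\mathcal M(X'))\le g$, and the two most likely classes at $X$ have probabilities $p_1$ and $p_2$. In primal form, the criterion of [13, Theorem 4.1] says that the prediction is preserved if
$$g(1-p_1)+g(p_2)<1.\tag{3}$$
If only $p_1\ge1-\alpha$ is known, as in the usual procedure of [3], this becomes $g(\alpha)<1/2$.

## 4 Group Privacy from the Asymmetric Perspective of DP

**Basic Setup** An order of edits is a word $w=w_1\cdots w_n$ in the letters $U,V$. It acts by $w(\alpha)=w_n\circ\cdots\circ w_1(\alpha)$. Its *count* $c(w)\in\mathbb N^2$ records the numbers of $U$'s and $V$'s. Define the power function
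$$g_{a,b}(\alpha)=\min_{c(w)=(a,b)}w(\alpha).$$
By monotonicity,
$$g_{a,0}=U^a,\qquad g_{0,b}=V^b,\qquad g_{a,b}=\min\{U\circ g_{a-1,b},\ V\circ g_{a,b-1}\}.\tag{4}$$
So $g_{a,b}(\alpha)$ costs at most $2(a+1)(b+1)$ evaluations of $U$ and $V$.

**Theorem 4.1 (Optimal group privacy).**

1. *If $\mathcal M$ is $f$-DP for insertion and $X\approx_{a,b}X'$, then $\Gamma(\mathcal M(X),\mathcal M(X'))\le g_{a,b}$.*
2. *For every $X$ and $\alpha\in[0,1]$, some $\{0,1\}$-valued mechanism is $f$-DP for insertion and satisfies $\Pr[\mathcal M(X')=1]=g_{a,b}(\alpha)$ for all $a,b$ and all $X'$ with $X\approx_{a,b}X'$.*

The proof is in Appendix A. It follows that, for $0<\alpha<1/2$, the largest region certifiable from $f$ and $p_1\ge1-\alpha$ is
$$\mathcal C(f,\alpha)=\{(a,b)\in\mathbb N^2:\ g_{a,b}(\alpha)<1/2\}.$$

**Which regions can be certified?** The order of the edits can matter at every step. For each $n$ there is an instance in which $(n,n)$ is certified by $UVUV\cdots UV$ and by no other word (Appendix B.3). The region still has a simple description. Call $S\subseteq\mathbb N^2$ *lattice-convex* if $S=\mathbb N^2\cap\operatorname{conv}S$.

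**Theorem 4.2 (Characterization of certified regions).**

1. *For all $f$, $\alpha$ and $t$, the set $\{(a,b):g_{a,b}(\alpha)<t\}$ is downward closed and lattice-convex. The same holds with $\le$ in place of $<$.*
2. *Every finite, nonempty, downward-closed, lattice-convex $S\subseteq\mathbb N^2$ equals $\mathcal C(f,\alpha)$ for some $f$ and some $\alpha\in(0,1/2)$.*

To prove part 1, we draw two optimal orders as lattice paths and translate one so that they cross. At the crossing, one path has accumulated the smaller probability, and it can safely continue along the other. Appendix B gives the details. Convexity holds exactly, with no edit lost to rounding.

**Corollary 4.3 (Pure attacks are the worst).** *For every $R$,*
$$\max_{a+b\le R}g_{a,b}=\max\{U^R,V^R\}.$$
*Moreover, if $A\ge1$ insertions and $B\ge1$ deletions are certified separately, then so is every $(a,b)$ with $a/A+b/B\le1$.*

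Both statements apply part 1 to a triangle. Part 2 shows that the region can also be much larger than this triangle. For instance, it can be a square, in which case $R$ substitutions are certified whenever $R$ insertions are.

**Is there a worst-case pair?** Theorem 4.1 attains $g_{a,b}$ one point at a time. Criterion (3) uses two points of the curve, and composition uses all of it. For symmetric guarantees one pair of distributions attains the whole curve. For asymmetric ones this can fail.

**Theorem 4.4.**

1. *Suppose $U\circ V\le V\circ U$. Then $g_{a,b}=U^a\circ V^b$. For any $X\approx_{a,b}X'$, some mechanism that is $f$-DP for insertion has $\Gamma(\mathcal M(X),\mathcal M(X'))=g_{a,b}$.*
2. *There is an $f$ for which no such mechanism exists at $(a,b)=(2,1)$. For this $f$, there are class probabilities at which (3) fails with $g=g_{2,1}$, although every classifier that is $f$-DP for insertion keeps a strict lead.*

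The optimal multi-class certificate therefore cannot always be read off the optimal tradeoff function. It remains computable.

**Proposition 4.5.** *Fix $X\approx_{a,b}X'$. Consider all classifiers that are $f$-DP for insertion and give two specified classes probabilities $p_1,p_2$ at $X$. The smallest lead of the first class over the second at $X'$ is the value of the following convex program. Minimize $q^{(1)}_{a,b}-q^{(2)}_{a,b}$ over probability vectors $q_{i,j}\in\mathbb R^3$, for $0\le i\le a$ and $0\le j\le b$, subject to $q_{0,0}=(p_1,p_2,1-p_1-p_2)$ and, coordinatewise,*
$$q_{i+1,j}\le U(q_{i,j}),\quad q_{i,j}\le V(q_{i+1,j}),\quad q_{i,j+1}\le V(q_{i,j}),\quad q_{i,j}\le U(q_{i,j+1}).$$

Both results are proved in Appendix C.

## 5 Certifying Training–Test Procedures

**Example 1: Poisoning Certification from One Accountant Call** *(a) Mechanism:* Take any training algorithm whose single-record privacy profile can be bounded. *(b) Certificate:* Convert the profile to $U$ and $V$. By Corollary 4.3, the optimal certified number of edits is
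$$R^*=\max\{R:\ U^R(\alpha)<1/2\ \text{ and }\ V^R(\alpha)<1/2\}.\tag{5}$$
No further numerical composition is needed for any radius or split.

**Example 2: Poisson-Subsampled Mechanisms** *(a) Mechanism:* Include each record with probability $\gamma$, then run a base mechanism whose guarantee is a symmetric power function $G$. The resulting insertion guarantee is $U=(1-\gamma)\,\mathrm{id}+\gamma G$ [18, Theorem 11]. *(b) Optimal order:* All deletions come first.

**Proposition 5.1.** *For every symmetric $G$ and every $\gamma\in[0,1]$, this guarantee satisfies $U\circ V\le V\circ U$.*

*(c) Dominating pairs:* The pair $([\mathrm{id}],[U^a\circ V^b])$ dominates $\approx_{a,b}$, and can be passed directly to the accounting pipeline of [13]. It is the best pair implied by the guarantee $U$. This remains true under composition, because the mechanisms of Theorem 4.4(1) can be run independently.

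**Example 3: Joint Certification using DP-SGD and Inference-Time Noise** *(a) Threat model and mechanism:* The adversary makes $a$ insertions and $b$ deletions, and adds a trigger of $\ell_2$ norm at most $\rho$. Training consists of $T$ steps as in Example 2, and inference adds Gaussian noise of scale $\sigma_I$. *(b) Composition:* The training pairs have an explicit limit.

**Theorem 5.2.** *Let $G$ be symmetric, with $G(0)=0$ and $h=G'-1\in L^2[0,1]$. Fix $a,b$, and let $T\to\infty$ with $\gamma\sqrt T\to\nu\in(0,\infty)$. The power function of the $T$-fold product of $([\mathrm{id}],[g_{a,b}])$ converges on $(0,1)$ to $\Phi(\Phi^{-1}(\cdot)+\mu)$, where*
$$\mu^2=\nu^2\int_0^1\bigl(a\,h(p)-b\,h(1-p)\bigr)^2\,dp.$$
*For DP-SGD with noise multiplier $\sigma$,*
$$\mu^2=\nu^2\bigl(e^{1/\sigma^2}-1\bigr)\bigl(a^2+b^2+2e^{-1/\sigma^2}ab\bigr),$$
*and the tight mechanism-specific pair of [13, 15] has the same limit.*

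*(c) Certificate:* In this limit, the certified backdoor attacks form the ellipsoid
$$\mu^2+\rho^2/\sigma_I^2<\Phi^{-1}(1-\alpha)^2.$$
Insertions and deletions add like vectors at the angle $\arccos e^{-1/\sigma^2}$, and the trigger is orthogonal to both. The single-record guarantee of one step already determines this geometry. The proofs for this section are in Appendix D.

## 6 Comparison with Symmetrized Accounting

The standard route replaces $U$ and $V$ by the least concave majorant $\bar U$ of $\max\{U,V\}$, and then applies [4, Theorem 2.14]. It certifies
$$R_{\rm sym}=\max\{R:\bar U^R(\alpha)<1/2\}\le R^*.$$

**A worked example** Poisson bagging is Example 2 with $G\equiv1$. Here
$$g_{a,b}(\alpha)=1-(1-\gamma)^a\bigl(1-\alpha(1-\gamma)^{-b}\bigr)_+,$$
which is the exact power function of releasing the subsample. Symmetrization instead gives $\bar U(p)=\min\{p+\gamma,1\}$. For $\gamma=0.01$ and $\alpha=0.001$, we get $R_{\rm sym}=49$ and $R^*=68$. The region $\mathcal C$ also contains $(68,225)$ and $(0,618)$.

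**The largest possible gain** In general the improvement is not bounded by any constant.

**Theorem 6.1.** *Let $0<\alpha\le1/4$ and $L=\log\frac1{2\alpha}$.*

1. *For every $U\ne\mathrm{id}$, we have $R^*\le7\sqrt L\,(R_{\rm sym}+1)$.*
2. *If $L\ge4$, there are guarantees with arbitrarily large $R_{\rm sym}$ for which $R^*\ge\frac18(\sqrt L-2)(R_{\rm sym}+1)$.*

The guarantees in part 2 are $(\varepsilon_1,0)$-DP in one direction and $(\varepsilon_2,\delta)$-DP in the other. The proof is in Appendix E.

## 7 Conclusion

A single-record asymmetric guarantee determines an optimal certificate for every mixture of insertions and deletions. Although the bound depends on the order of the edits, the certified region is exactly lattice-convex, so two pure attacks determine the radius. For subsampled mechanisms, the bound provides explicit dominating pairs for backdoor certification.

**Limitations.** Optimality is relative to all mechanisms with the given single-record guarantee, and a particular mechanism may admit better bounds. For DP-SGD we prove that nothing is lost only in the limit of Theorem 5.2. Theorem 4.2 and Corollary 4.3 concern certificates from the top-class probability. We do not claim them for criterion (3), for mechanism-specific pairs, or after further composition. We report no experiments.

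## References

[1] J. Awan, J. Dong. Log-concave and multivariate canonical noise distributions for differential privacy. NeurIPS, 2022.

[2] Z. Bu, J. Dong, Q. Long, W. Su. Deep learning with Gaussian differential privacy. Harvard Data Science Review, 2020.

[3] J. Cohen, E. Rosenfeld, J. Z. Kolter. Certified adversarial robustness via randomized smoothing. ICML, 2019.

[4] J. Dong, A. Roth, W. Su. Gaussian differential privacy. JRSS B, 2022. Numbering as in arXiv:1905.02383.

[5] L. Dubins, E. Spanier. How to cut a cake fairly. Amer. Math. Monthly, 1961.

[6] A. Ganesh. Tight group-level DP guarantees for DP-SGD with sampling via mixture of Gaussians mechanisms. arXiv preprint, 2024.

[7] I. Gessel, G. Viennot. Binomial determinants, paths, and hook length formulae. Adv. Math., 1985.

[8] J. Jia, X. Cao, N. Gong. Intrinsic certified robustness of bagging against data poisoning attacks. AAAI, 2021.

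[9] Y. Kawase, K. Makino, K. Seimi. Optimal composition ordering problems for piecewise linear functions. Algorithmica, 2018.

[10] C. Lebeda, M. Regehr, G. Kamath, T. Steinke. Avoiding pitfalls for privacy accounting of subsampled mechanisms under composition. arXiv:2405.20769.

[11] E. McShane. Extension of range of functions. Bull. AMS, 1934.

[12] E. Rose, A. Oprea. A certified robustness framework for backdoor poisoning attacks using $f$-divergences. arXiv:2610.34934.

[13] A. Saxena, J. Schuchardt, Y. Scholten, S. Günnemann. Provable robustness against backdoor attacks via the primal-dual perspective on differential privacy. arXiv:2605.21780.

[14] J. Schuchardt, N. Kalinin. Sampling-free privacy accounting for matrix mechanisms under random allocation. arXiv:2601.21636.

[15] J. Schuchardt, M. Stoian, A. Kosmala, S. Günnemann. Unified mechanism-specific amplification by subsampling and group privacy amplification. arXiv:2403.04867.

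[16] S. Torkamani, J. Ebrahimi, P. Sadeghi, R. D'Oliveira, M. Médard. Heterogeneous differential privacy via graphs. ISIT, 2022.

[17] A. van der Vaart. *Asymptotic Statistics*. Cambridge University Press, 1998.

[18] Y. Zhu, J. Dong, Y.-X. Wang. Optimal accounting of differential privacy via characteristic function. AISTATS, 2022.

## A Optimal Group Privacy

**Proof of Theorem 4.1.** *Part 1.* Fix a test and a word $w$ of count $(a,b)$. Move from $X$ to $X'$, inserting a record at each $U$ and deleting one at each $V$. If the test has expectation at most $\alpha$ at $X$, it has expectation at most $w(\alpha)$ at $X'$. Now minimize over $w$.

*Part 2.* Removing a letter from a word cannot increase its value, because $U$ and $V$ are nondecreasing and at least the identity. Hence $g_{a,b}$ is nondecreasing in $a$ and in $b$.

Let $\mathcal M(Y)$ output $1$ with probability $p(Y)=g_{|Y\setminus X|,\,|X\setminus Y|}(\alpha)$. Since $U$ is concave, it suffices to check deterministic tests. By (1), the two nontrivial ones require
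$$p(Y+z)\le U(p(Y))\qquad\text{and}\qquad p(Y)\le V(p(Y+z)).$$
Inserting $z$ changes the index $(a,b)$ to either $(a+1,b)$ or $(a,b-1)$. In the first case, the first inequality follows from (4) and the second from $p(Y)\le p(Y+z)$. In the second case, the second inequality follows from (4) and the first from $p(Y+z)\le p(Y)$. ∎

## B Characterization of Certified Regions

### B.1 Auxiliary Lemmas

**Lemma B.1 (Exchange).** *Let $e=(a,b)$ and $e'=(a',b')$ lie in $\mathbb N^2$, with $a\ge a'$ and $b\le b'$. For every lattice point $m\in[a',a]\times[b,b']$ and every $\alpha$,*
$$\min\{g_m(\alpha),\,g_{e+e'-m}(\alpha)\}\le\max\{g_e(\alpha),\,g_{e'}(\alpha)\}.$$

The second lemma builds guarantees in which insertions and deletions cross successive intervals in prescribed times. Fix positive numbers $u_k,v_k$ for $1\le k\le n$. For $K>2$, put
$$K_k=K^{n+1-k},\qquad c_n=1/K,\qquad c_{k-1}=c_ke^{-K_k},$$
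and define
$$I(p)=\sqrt K\,p(1-p)+\sum_{k=1}^nK_k\left(\frac{\min\{p,c_k\}(1-p)}{u_k}+\frac{\min\{1-p,c_k\}\,p}{v_k}\right),\qquad J(p)=I(1-p).$$

**Lemma B.2 (Prescribed crossing times).** *The time-one map $U$ of $\dot p=I(p)$ is a power function. Its partner $V$ under (1) is the time-one map of $\dot p=J(p)$. For $\lambda\in[0,\infty)^2$, let $\omega_\lambda=\max\{\lambda_1/I,\ \lambda_2/J\}$. As $K\to\infty$,*
$$\int_{c_{k-1}}^{c_k}\omega_\lambda\to\max\{\lambda_1u_k,\ \lambda_2v_k\},\qquad\int_{c_n}^{1/2}\omega_\lambda\to0.$$

### B.2 Proof of Theorem 4.2

*Part 1.* Let $S$ be either sublevel set. It is downward closed by Appendix A. Suppose that $m\in\mathbb N^2\cap\operatorname{conv}S$ but $m\notin S$.

The point $m$ lies in a polygon, possibly degenerate, with vertices in $S$. Moving upward to its boundary, we find $e,e'\in S$ such that some point of the segment $[e,e']$ dominates $m$ coordinatewise. Among all pairs with this property, choose one minimizing $\|e-e'\|_1$.

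Neither $e$ nor $e'$ dominates $m$, since $m\notin S$. The two are therefore incomparable, say $e=(a,b)$ and $e'=(a',b')$ with $a>a'$ and $b<b'$. It follows that
$$a'<m_1\le a,\qquad b<m_2\le b'.$$
Lemma B.1 now gives $m'=e+e'-m\in S$.

Since $m$ is on or below the line through $e$ and $e'$, the point $m'$ is on or above it. So is the whole broken line from $e'$ through $m'$ to $e$. This broken line has a point with first coordinate $m_1$, and that point dominates $m$. But $m'$ lies in $[a',a]\times[b,b']$ and differs from $e$ and $e'$. Both pieces of the broken line are therefore strictly shorter in $\ell_1$ than $[e,e']$, which contradicts minimality.

*Part 2.* Let $\Pi=\operatorname{conv}S$. Traverse its upper-right boundary from the vertical axis to the horizontal axis. Call the edge vectors $(u_k,-v_k)$, where $u_k,v_k\in\mathbb N$ and $1\le k\le n$. If $S=\{(0,0)\}$, use one zero vector. Then $\Pi$ is the convex hull of the origin and the points
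$$e_j=\Bigl(\sum_{k\le j}u_k,\ \sum_{k>j}v_k\Bigr),\qquad 0\le j\le n.$$
The edges are sorted by slope. Hence, for $\lambda\ge0$,
$$H(\lambda):=\max_{e\in\Pi}\lambda\cdot e=\sum_k\max\{\lambda_1u_k,\lambda_2v_k\}.$$
Choose a finite set $\Lambda\subset\mathbb N^2$ such that the inequalities $\lambda\cdot e\le H(\lambda)$, $\lambda\in\Lambda$, cut $\Pi$ out of the nonnegative quadrant.

Apply Lemma B.2 to the numbers $u_k+\eta$ and $v_k+\eta$, and set $\alpha=c_0$. Taking first $\eta>0$ small and then $K$ large ensures
$$\int_{c_{k-1}}^{c_k}\frac{dp}{I}>u_k,\qquad\int_{c_{k-1}}^{c_k}\frac{dp}{J}>v_k,\qquad\int_{c_0}^{1/2}\omega_\lambda<H(\lambda)+1\quad(\lambda\in\Lambda).$$

Starting from $c_0$, applying $U$ a total of $\sum_{k\le j}u_k$ times does not pass $c_j$. Applying $V$ a further $\sum_{k>j}v_k$ times does not pass $c_n<1/2$. So each $e_j$ is certified, and part 1 gives $S\subseteq\mathcal C(f,\alpha)$.

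Conversely, suppose $w(\alpha)<1/2$. The steps of $w$ traverse intervals with disjoint interiors in $[c_0,1/2]$. The integral of $1/I$ over each $U$-step is $1$, as is the integral of $1/J$ over each $V$-step. Therefore
$$\lambda\cdot c(w)\le\int_{c_0}^{1/2}\omega_\lambda<H(\lambda)+1\qquad(\lambda\in\Lambda).$$
Both $\lambda\cdot c(w)$ and $H(\lambda)$ are integers, so $c(w)\in\Pi\cap\mathbb N^2=S$. ∎

### B.3 Alternation Can Be Necessary

Apply Lemma B.2 with $2n$ intervals. Use $(u_k,v_k)=(1+\eta,\eta)$ for odd $k$ and $(\eta,1+\eta)$ for even $k$, where $2n\eta<1$. Let $K$ be large and $\alpha=c_0$. As above, the alternating word certifies $(n,n)$.

Consider any word that certifies $(n,n)$. Under the measure $dp/I$, its $U$-steps cover mass $n$ out of a total less than $n+1$ on $[c_0,1/2]$. Each odd interval has mass greater than $1$, so it overlaps a $U$-step. Likewise, each even interval overlaps a $V$-step. The word thus contains $UVUV\cdots UV$ of length $2n$ as a subsequence, and hence equals it.

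### B.4 Auxiliary Lemmas: Proofs

**Proof of Lemma B.1.** Let $w$ and $w'$ be optimal at $\alpha$ for $e$ and $e'$. Draw them as lattice paths $\pi,\pi'$ from the origin, with $U$ a step right and $V$ a step up. Write $d=m-e'=(i,-j)$, where $0\le i\le a-a'$ and $0\le j\le b'-b$.

We claim that $\pi$ and $\pi'+d$ share a lattice point. Extend $\pi$ at both ends by horizontal rays, and $\pi'+d$ by vertical rays. Each extended path has one point on every line $x+y=s$ with $s\in\mathbb Z$. The difference of their first coordinates changes by at most $1$ when $s$ increases by $1$, and it runs from $-\infty$ to $+\infty$. So the extended paths meet. The meeting point has first coordinate in $[i,a'+i]\subseteq[0,a]$ and second coordinate in $[0,b]\subseteq[-j,b'-j]$. It therefore lies on both unextended paths.

We can thus factor $w=xy$ and $w'=x'y'$ with $c(x)=c(x')+d$. Then $c(xy')=m$ and $c(x'y)=e+e'-m$. If $x(\alpha)\le x'(\alpha)$, monotonicity gives $(xy')(\alpha)\le w'(\alpha)$. Otherwise it gives $(x'y)(\alpha)\le w(\alpha)$. ∎

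**Proof of Lemma B.2.** The function $I$ is concave and Lipschitz, and vanishes exactly at $0$ and $1$. For large $N$, the map $\mathrm{id}+I/N$ is a power function. So is the uniform limit $U=\lim_N(\mathrm{id}+I/N)^N$. Since $U$ is a homeomorphism, (1) gives $V(p)=1-U^{-1}(1-p)$, which is the time-one map of $J$.

Fix $k$ and $t\in(0,1)$, and put $p=c_ke^{-tK_k}$. In the ratio $I(p)/(pK_k)$, the term containing $u_k$ equals $(1-p)/u_k$. It is at least $1/(2u_k)$ and tends to $1/u_k$. All other terms tend to zero:

- The term containing $u_j$ is $O(1/K)$ for $j>k$, and $O(K^ne^{-(1-t)K})$ for $j<k$.
- The term containing $v_j$ equals $K_jc_j/(K_kv_j)$. Here $K_nc_n=1$, and $c_j\le e^{-K}$ for $j<n$.
- The first term of $I$ contributes at most $K^{-1/2}$.

So $pK_k/I(p)\to u_k$ boundedly, and in the same way $pK_k/J(p)\to v_k$ boundedly. Since $|dp|=pK_k\,dt$, dominated convergence gives the first limit. The second follows from $I,J\ge\sqrt K\,p(1-p)$, which bounds the integral by $O(K^{-1/2}\log K)$. ∎

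## C Worst-Case Pairs and Multi-Class Certificates

**Reduction to a grid.** Fix $X\approx_{a,b}X'$. Suppose distributions $P_{i,j}$, for $0\le i\le a$ and $0\le j\le b$, satisfy
$$\Gamma(P_{i,j},P_{i+1,j})\le U,\qquad\Gamma(P_{i,j},P_{i,j+1})\le V.\tag{6}$$
Define $\mathcal M(Y)=P_{i,j}$, where
$$i=|(Y\setminus X)\cap(X'\setminus X)|,\qquad j=|(X\setminus Y)\cap(X\setminus X')|.$$
An insertion changes $(i,j)$ by $(1,0)$, $(0,-1)$ or $(0,0)$. So $\mathcal M$ is $f$-DP for insertion, with $\mathcal M(X)=P_{0,0}$ and $\mathcal M(X')=P_{a,b}$.

**Proof of Theorem 4.4.** *Part 1.* Replacing an insertion followed by a deletion with the reverse order never increases the value of a word. Hence $g_{a,b}=U^a\circ V^b$.

Set $P_{0,j}=[V^j]$ and $P_{i,b}=[U^i\circ V^b]$. By (2), these satisfy (6), and $\Gamma(P_{0,0},P_{a,b})=g_{a,b}$. Fill in the rest of the grid for $i=1,\dots,a$ and, within each $i$, for $j=b-1,\dots,0$. When $(i,j)$ is reached, the path through $(i-1,j+1)$ gives
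$$\Gamma(P_{i-1,j},P_{i,j+1})\le U\circ V\le V\circ U.$$
By Blackwell's theorem, some kernel maps $[\mathrm{id}]$ to $P_{i-1,j}$ and $[V\circ U]$ to $P_{i,j+1}$. Let $P_{i,j}$ be the image of $[U]$. Both new edges satisfy (6), by (2) and post-processing.

*Part 2.* Measure probabilities in units of $1/266$. Let $U$ be piecewise linear with vertices
$$(0,0),\ (1,9),\ (25,105),\ (81,161),\ (161,225),\ (185,241),\ (245,261),\ (261,265),\ (266,266).$$
Its slopes are $9,4,1,\frac45,\frac23,\frac13,\frac14,\frac15$, so it is a strictly increasing power function. By (1), $V$ has vertices
$$(0,0),\ (1,5),\ (5,21),\ (25,81),\ (41,105),\ (105,185),\ (161,241),\ (257,265),\ (266,266).$$
The three orders give the following successive values.

| Start | $UUV$ | $UVU$ | $VUU$ |
|---|---|---|---|
| 1 | 9, 41, **105** | 9, 33, 113 | 5, 25, **105** |
| 5 | 25, 105, 185 | 25, 81, **161** | 21, 89, 167.4 |

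Thus $g_{2,1}(1)=105$ and $g_{2,1}(5)=161$. Suppose that tests $\phi\le\phi'$ have expectations $1,5$ at $X$ and $105,161$ at $X'$. Let $Y$ result from $X$ by one of the two insertions, and let $Y'$ result from $Y$ by the deletion.

Since $U$ and $V$ are strictly increasing, equality at the end of a path forces equality along it. The order $UUV$ gives $\mathbb E_Y\phi=9$. The order $VUU$ gives $\mathbb E_{Y'}\phi=25$. The order $UVU$ gives $\mathbb E_Y\phi'=25$ and $\mathbb E_{Y'}\phi'=81$. The test $\phi'-\phi$ then has expectation $16$ at $Y$ and $56$ at $Y'$. This is impossible, because $V(16)=54$.

Neyman–Pearson tests at two levels can be chosen nested, so no pair attains $g_{2,1}$.

Finally, let the top class have probability $261$ at $X$, and let five other classes have probability $1$ each. Criterion (3) fails, since $105+161=266$. At $X'$, the top class has probability at least $105$ and each rival has at most $105$. Apply the argument above with $\phi$ the test for a rival and $\phi'$ the complement of the test for the top class. It shows that these two bounds cannot both be equalities, so the lead is strict. ∎

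**Proof of Proposition 4.5.** The constraints are convex because $U$ and $V$ are concave. Given a classifier, merge all classes other than the two specified ones. Let $q_{i,j}$ be its output distribution, averaged over a uniformly random choice of $i$ of the $a$ insertions and $j$ of the $b$ deletions. The random datasets at adjacent grid points can be coupled to differ by one edit. By Jensen's inequality, $q$ is feasible.

Conversely, on three outcomes every nontrivial deterministic test is a singleton or the complement of one. By (1), a feasible $q$ therefore satisfies (6), and the grid reduction turns it into a classifier. The third outcome can be split among further classes by post-processing. ∎

## D Subsampled Mechanisms

**Proof of Proposition 5.1.** Put $G^-(q)=1-G(1-q)$ and
$$D(q)=1-U(1-q)=(1-\gamma)q+\gamma G^-(q).$$
By (1), $D(q)\le p$ if and only if $q\le V(p)$. By symmetry of $G$, we have $G^-(q)\le p$ if and only if $q\le G(p)$. In particular,
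$$D\circ V\le\mathrm{id},\qquad G^-\circ G\le\mathrm{id}\le G\circ G^-.$$
Let $E=(1-\gamma)^2\,\mathrm{id}+\gamma(1-\gamma)(G+G^-)$. Since $D$ is convex and $U$ is concave,
$$D\circ U\le E+\gamma^2\,G^-\circ G\le E+\gamma^2\,G\circ G^-\le U\circ D.$$
Hence $D\circ U\circ V\le U\circ D\circ V\le U$. This is equivalent to $U\circ V\le V\circ U$. ∎

**Proof of Theorem 5.2.** We use local asymptotic normality [17, Theorem 7.2 and Lemma 25.14]. Let $k_\gamma$ be probability densities with respect to a distribution $P$, and suppose $(\sqrt{k_\gamma}-1)/\gamma\to s/2$ in $L^2(P)$. Then the score $s$ is centered, and for independent $Z_t\sim P$,
$$\sum_{t\le T}\log k_\gamma(Z_t)=\frac{\nu}{\sqrt T}\sum_{t\le T}s(Z_t)-\frac{\nu^2\|s\|^2}{2}+o_P(1).\tag{7}$$
Weak convergence of the likelihood ratio $\ell$ under the null implies convergence of the power function for $\alpha>0$, because
$$\Gamma(\alpha)=\min_{0\le t\le1/\alpha}\bigl(1-t+t\alpha+\mathbb E(t-\ell)_+\bigr).$$
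It therefore suffices to identify the score.

*The general pair.* For an increasing bijection $F$ of $[0,1]$ such that $F$ and $F^{-1}$ are absolutely continuous, define $W_F\xi=\sqrt{F'}\cdot(\xi\circ F)$. This is a unitary operator on $L^2[0,1]$, and the chain rule gives
$$\sqrt{g_{a,b}'}=W_V^bW_U^a\mathbf 1.$$
Since $|\sqrt{1+\gamma h}-1|\le\gamma|h|$, dominated convergence gives $(W_U\mathbf 1-\mathbf 1)/\gamma\to h/2$. Also $U\to\mathrm{id}$ uniformly. Thus $W_U\xi\to\xi$ for continuous $\xi$, and by density for all $\xi$. The same holds for $W_U^{-1}$.

Let $\mathcal R\xi(p)=\xi(1-p)$. Then $W_V=\mathcal RW_U^{-1}\mathcal R$, so $W_V$ also tends strongly to the identity, and
$$\frac{W_V\mathbf 1-\mathbf 1}{\gamma}=-\mathcal RW_U^{-1}\,\frac{W_U\mathbf 1-\mathbf 1}{\gamma}\to-\frac{\mathcal Rh}{2}.$$
Telescoping over the $a+b$ factors gives the score $s=ah-b\mathcal Rh$, as claimed.

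*DP-SGD.* Here $G(p)=\Phi(\Phi^{-1}(p)+1/\sigma)$, so $h(\Phi(z))=e^{-z/\sigma-1/(2\sigma^2)}-1$. Consequently $\|h\|^2=e^{1/\sigma^2}-1$ and $\langle h,\mathcal Rh\rangle=e^{-1/\sigma^2}-1$, which gives the formula for $\mu$.

The mechanism-specific pair consists of the laws of $\sigma Z+\mathrm{Bin}(b,\gamma)$ and $\sigma Z-\mathrm{Bin}(a,\gamma)$, where $Z$ is an independent standard normal. Their densities with respect to $\mathcal N(0,\sigma^2)$ are polynomials in $\gamma$ with square-integrable coefficients. In the coordinate $p=\Phi(y/\sigma)$, the linear coefficients are $b\mathcal Rh$ and $ah$. Apply (7) to both densities and subtract. By Le Cam's third lemma [17, Example 6.7], their log-likelihood ratio converges under the first law to $\mathcal N(-\mu^2/2,\mu^2)$, with the same $\mu=\nu\|ah-b\mathcal Rh\|$. ∎

## E The Cost of Symmetrization

**Proof of Theorem 6.1.** Write $N=R_{\rm sym}+1$, so that $\bar U^N(\alpha)\ge1/2$.

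*Part 1.* Let $\tau=\max(U-\mathrm{id})>0$. By (1), also $\tau=\max(V-\mathrm{id})$. The functions $\mathrm{id}+\tau$ and $U+V-\mathrm{id}$ are concave majorants of $U$ and $V$, so both bound $\bar U$. The first bound gives
$$N\ge\frac1{4\tau}.\tag{8}$$

For a power function $F$, the logarithmic step $d_F(p)=\log(F(p)/p)$ is nonincreasing in $p$. The second bound on $\bar U$ gives $d_{\bar U}\le d_U+d_V$. A nonnegative concave function on $[0,1]$ with maximum $\tau$ is at least $\tau p$ for $p\le1/2$. Hence $d_U,d_V\ge\log(1+\tau)\ge\tau\log2$ on $(0,1/2]$.

We may assume $R=R^*\ge1$. Put $m=\lfloor R/2\rfloor$ and $z=\max\{U^m(\alpha),V^m(\alpha)\}$. The first $m+1$ logarithmic steps of $U$ from $\alpha$ are nonincreasing and sum to less than $L$. The last of them is therefore at most $L/(m+1)\le2L/R$. The same holds for $V$, so $d_{\bar U}\le4L/R$ on $[z,1]$.

One of $U,V$ can be applied $R-m\ge R/2$ more times from $z$ without reaching $1/2$. Thus $\log\frac1{2z}\ge\frac R2\,\tau\log2$. Since $z\ge\alpha$, we have $\bar U^N(z)\ge1/2$, and so
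$$N\cdot\frac{4L}{R}\ge\frac R2\,\tau\log2.$$
Multiplying by (8) gives $R^2\le32LN^2/\log2\le49LN^2$.

*Part 2.* Let $k=\sqrt L\ge2$, let $0<\theta\le1/k$, and put $\delta=\theta e^{-k}/2$. The maps
$$U(p)=\min\Bigl\{(1+k\theta)p,\ \frac{p+\theta+\delta}{1+\theta},\ 1\Bigr\},\qquad V(p)=\min\Bigl\{(1+\theta)p+\delta,\ \frac{p+k\theta}{1+k\theta}\Bigr\}$$
are power functions related by (1). For $R\le(k-1)/\theta$,
$$U^R(\alpha)\le\alpha e^{k(k-1)}<\tfrac12,\qquad V^R(\alpha)\le e^{\theta R}(\alpha+\delta/\theta)\le e^{-1}<\tfrac12.$$
By (5), $R^*\ge(k-2)/\theta$.

On $[0,1/2]$ we have $U(p)-p\ge\min\{k\theta p,\theta/4\}$ and $V(p)-p\ge\delta$. Since $\bar U\ge(U+V)/2$,
$$\bar U(p)-p\ge\tfrac12\min\{k\theta p+\delta,\ \theta/4\}.$$
Follow the iterates of $\bar U$ until they reach $1/2$. The quantity $k\theta p+\delta$ starts above $\delta$. While it is below $\theta/4$, each step multiplies it by at least $1+k\theta/2\ge e^{k\theta/3}$. This phase lasts at most $\lceil3/\theta\rceil$ steps. Afterwards each step adds at least $\theta/8$ to $p$, so at most $\lceil4/\theta\rceil$ further steps are needed.

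Hence $N\le7/\theta+2\le8/\theta$, and $R^*\ge(k-2)N/8$. Finally, $\tau\le2\theta$, so (8) shows that $R_{\rm sym}\to\infty$ as $\theta\to0$. ∎
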